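# Analyzing Weighted Profile Least Squares with Many Hospital Effects: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Summary.** Studies of recovery based on Medicare claims must contend with deaths during follow-up, informative hospital size, and unmeasured hospital characteristics. Shen, Ren, Shardell, Falvey and Chen proposed a weighted profile least squares estimator for this setting, and their main theorem asserts its consistency and asymptotic normality. This article gives a short proof of that theorem. The normal equations confine all estimated hospital effects to one inner product, and one application of the Cauchy–Schwarz inequality shows that it is negligible. The proof needs no analysis of the profiling matrix, no expansion of the hospital effects, and no rate for their estimation. It covers both proposed weights, an estimated dropout model, and a fixed or growing number of hospitals. Two separate propositions describe when the theorem's assumption on the hospital effects holds and how it must be read.

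## 1 Introduction

The number of days that an older adult spends at home after a hip fracture is a measure of recovery that can be computed from administrative claims. Its analysis raises three difficulties. First, death ends some records early. Second, the number of patients in a hospital may be related to their outcomes. Lastly, hospitals differ in ways that claims do not record. Shen et al. [1] address all three with their "Omni" estimator, which fits one intercept per hospital and weights each observation by its estimated inverse probability of being observed.

The main theoretical obstacle is that the number of intercepts may grow with the sample. Estimated weights are well understood when the parameter has fixed dimension [2–5]. Growing sets of intercepts have their own literature [6–9], which proceeds by expanding the estimated intercepts. For the Omni estimator the two issues interact, since each intercept is a ratio of random sums and all the ratios share the estimated dropout parameter.

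We show that these ratios need not be studied. Shen et al. assume that the vector of intercepts is consistently estimated. Once the covariates are centered at their population hospital means, the error in that vector is multiplied by a quantity whose size is the square root of the number of patients. Consistency alone then removes it.

The proof in [1] and the formulas for its variance components appear in a supplement that was not available to us. We therefore write out these components and the moment conditions, which the main text of [1] invokes by citing [4]. Our comparisons are with the profiling route described in that main text and with the related literature.

Section 2 presents the argument and the results. Section 3 examines their limits in an example, and Section 4 concludes. Complete proofs are in the Supplementary Material below. The proof of the main theorem consists of identity (5) and Section S1.

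## 2 Method

### 2.1 Notation

Index hospitals by $i\le N$, patients by $j\le n_i$, and months by $k\le K$. Write $n=\sum_i n_i$, called $N_{sub}$ in [1]. The model is

$$Y_{ijk}=X_{ijk}^T\beta_0+\theta_{0i}+\epsilon_{ijk},\tag{1}$$

where $\theta_{0i}$ is the effect of the hospital-level covariates $M_i$. Covariates and residuals have finite second moments.

We condition throughout on all the $(M_i,n_i)$. Given these, patients are independent but need not be identically distributed. Limits are taken as $n\to\infty$, and $N$ and the $n_i$ may vary with $n$. The number $K$ and the dimensions of $\beta$ and of the dropout parameter $\alpha$ are fixed. All norms are Euclidean.

The observation indicators satisfy $1=R_{ij1}\ge\dots\ge R_{ijK}$. Let $\lambda_{ijk}(\alpha)$ model the probability of remaining under observation in month $k$ as a function of the observed history. Set $\lambda_{ij1}=1$ and $\pi_{ijk}=\prod_{l\le k}\lambda_{ijl}$. The partial likelihood of a dropout pattern $r$ and its score are

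$$L_{ij}(r;\alpha)=\prod_{k=2}^K\{\lambda_{ijk}(\alpha)^{r_k}(1-\lambda_{ijk}(\alpha))^{1-r_k}\}^{r_{k-1}},\qquad s_{ij}(\alpha)=\nabla_\alpha\log L_{ij}(R_{ij};\alpha).$$

The partial likelihood estimator $\hat\alpha$ solves $\sum_{ij}s_{ij}(\hat\alpha)=0$. The weights are

$$w_{ijk}(\alpha)=a_iR_{ijk}/\pi_{ijk}(\alpha).$$

Taking $a_i=1$ gives the weight matrix $\hat W_1$ of [1]. Taking $a_i=n/(Nn_i)$ gives $\hat W_2$, up to a common factor that does not change the estimator.

A function of $\alpha$ is evaluated at $\hat\alpha$ when it carries a hat, and at the true value $\alpha_0$ when its argument is omitted. We write $\partial$ for the Jacobian in $\alpha$, and set $f_{i+}=\sum_jf_{ij}$ and $\bar Ef=n^{-1}\sum_{ij}Ef_{ij}$.

Let $X$ and $Y$ be the stacked data, $Z$ the matrix of hospital indicators, $\hat W=\operatorname{diag}(\hat w_{ijk})$, and $\hat S=(Z^T\hat WZ)^{-1}Z^T\hat W$. The Omni estimator is

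$$\hat\beta=\hat G^{-1}X^T(I-Z\hat S)^T\hat W(I-Z\hat S)Y,\qquad \hat\theta=\hat S(Y-X\hat\beta),\tag{2}$$

where $\hat G=X^T(I-Z\hat S)^T\hat W(I-Z\hat S)X$. By construction, $(\hat\beta,\hat\theta)$ minimizes $\sum_{ijk}\hat w_{ijk}(Y_{ijk}-X_{ijk}^T\beta-\theta_i)^2$. If $\hat G$ is singular, any minimizer may be used.

### 2.2 Existing method

**Stacked estimating equations.** One may treat $(\alpha,\beta,\theta)$ as a single parameter and invert the joint Jacobian [4]. An information identity then shows that estimating the weights reduces the variance [2, 3, 5], and we borrow that identity. The standard theorem, however, requires $N$ to be fixed.

**Profile least squares.** The construction in [1] follows Fan and Li [10]. A proof that starts from (2) must control $I-Z\hat S$ in both factors. This means handling $N$ random denominators, each depending on $\hat\alpha$.

**Fixed-effect expansions.** Panel data theory expands the profile score in the estimated intercepts [7–9]. The closest recent work we know is that of Czarnowske and Stammann [9], who allow selection on past outcomes and center the covariates by a population projection. They obtain bias formulas for harder, two-way nonlinear models, using four derivatives and moments of order above six. Their theorem does not cover estimated inverse probability weights.

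### 2.3 Proposed method

We use only the normal equations. With $\hat\epsilon_{ijk}=Y_{ijk}-X_{ijk}^T\hat\beta-\hat\theta_i$, they are

$$\sum_{ijk}\hat w_{ijk}X_{ijk}\hat\epsilon_{ijk}=0,\qquad \sum_{jk}\hat w_{ijk}\hat\epsilon_{ijk}=0\quad(i\le N).\tag{3}$$

Let $\mu_i=(Kn_i)^{-1}\sum_{jk}EX_{ijk}$, which is nonrandom, and put $x_{ijk}=X_{ijk}-\mu_i$. Define three functions of $\alpha$ for each patient:

$$u_{ij}=\sum_kw_{ijk}x_{ijk}\epsilon_{ijk},\qquad b_{ij}=\sum_kw_{ijk}x_{ijk},\qquad d_{ij}=\sum_kw_{ijk}x_{ijk}X_{ijk}^T.\tag{4}$$

For every $i$, subtract $\mu_i$ times the $i$th hospital equation from the first equation in (3). This gives $\sum_{ijk}\hat w_{ijk}x_{ijk}\hat\epsilon_{ijk}=0$. Substituting (1), we obtain the exact identity

$$\Big(\sum_{ij}\hat d_{ij}\Big)(\hat\beta-\beta_0)=\sum_{ij}\hat u_{ij}-\sum_i(\hat\theta_i-\theta_{0i})\,\hat b_{i+}.\tag{5}$$

The hospital effects appear only in the last term. Each $b_{i+}$ is a sum of independent terms and has mean zero, so $\sum_i\|b_{i+}\|^2=O_p(n)$ however the patients are divided among hospitals. The Cauchy–Schwarz inequality will therefore bound the last term by $\|\hat\theta-\theta_0\|\,O_p(\sqrt n)$. It does so regardless of the dependence between $\hat\theta$, $\hat\alpha$ and the data.

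Population centering is a classical orthogonalization [8, 9, 11], and bounding a product of errors by Cauchy–Schwarz is familiar in semiparametric theory [12]. Our contribution is to observe that, under the assumptions of [1], these two devices replace all analysis of $\hat S$ and $\hat\theta$.

### 2.4 Asymptotic properties

We keep the four assumptions of [1]:

- **(i)** Hospital effects enter additively as in (1), with $E(\epsilon_{ijk}\mid X_{ij},M_i)=0$.
- **(ii)** Dropout is at random and correctly modeled. That is, given the patient's complete data and $R_{ij(k-1)}=1$, the probability that $R_{ijk}=1$ is $\lambda_{ijk}(\alpha_0)$. Also $\pi_{ijk}>0$.
- **(iii)** The vector $\hat\theta$ is consistent: $\|\hat\theta-\theta_0\|\to_p0$.
- **(iv)** Outcomes are independent of hospital size given the patient-level and hospital-level covariates.

The first and last assumptions ensure that $E(\epsilon_{ijk}\mid X_{ij})=0$ under our conditioning. The second makes $L_{ij}(\cdot\,;\alpha_0)$ the distribution of the dropout pattern given the complete data. The third is discussed after the theorem.

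For the regularity conditions, let $\psi_{ij}$ stack $u_{ij}$, $b_{ij}$ and $s_{ij}$, and let $\Gamma_{ij}$ collect the entries of $\partial\psi_{ij}$ and $d_{ij}$.

- **(C1)** On a fixed neighborhood of $\alpha_0$, each $\lambda_{ijk}$ is twice continuously differentiable and the support of $L_{ij}(\cdot\,;\alpha)$ does not depend on $\alpha$. The root $\hat\alpha$ is consistent.
- **(C2)** With $F_{ij}=\|\psi_{ij}\|^2+\|\Gamma_{ij}\|$, and for every sequence $\rho_n\to0$,
$$\lim_{t\to\infty}\limsup_n\bar E\{F\,1(F>t)\}=0,\qquad \bar E\sup_{\|\alpha-\alpha_0\|\le\rho_n}\|\Gamma(\alpha)-\Gamma\|\to0.$$
- **(C3)** The following limits exist, with $D$ and $J$ nonsingular. We set $V_2=J^{-1}$.
$$D=\lim\bar Ed,\qquad V_1=\lim\bar Euu^T,\qquad \Lambda=\lim\bar Eus^T,\qquad J=\lim\bar Ess^T.$$

These are the usual conditions for two-step estimators [4, Section 6], written for patients with different distributions. Under a single common distribution, (C2) follows from a finite second moment of $\psi$ and an integrable local envelope for $\Gamma$. For logistic dropout models, consistency of $\hat\alpha$ follows from the other conditions (Section S2).

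**Theorem 1** (Theorem 1 of [1]). *Assume (i)–(iv) and (C1)–(C3). For either weight matrix, $\hat\beta$ is consistent for $\beta_0$, and*

$$\sqrt n(\hat\beta-\beta_0)\ \to_d\ \mathcal N\big(0,\ D^{-1}(V_1-\Lambda V_2\Lambda^T)(D^{-1})^T\big).$$

If the hypotheses hold for almost every realization of the $(M_i,n_i)$ with nonrandom limits, dominated convergence gives the same conclusion unconditionally.

**The assumption on hospital effects.** For fixed $N$, assumption (iii) has the same meaning in every norm. For growing $N$ the norm matters, and Section 3 shows that the theorem is false if (iii) is read only as $\max_i|\hat\theta_i-\theta_{0i}|\to_p0$.

The next result is not needed for Theorem 1. It shows that (iii) can be verified, or replaced, by a condition on hospital sizes. Put $e_{ij}=\sum_kw_{ijk}\epsilon_{ijk}$ and $g_{ij}=(b_{ij}^T,e_{ij})^T$, and let $m_{ij}$ be the supremum of $\|\partial g_{ij}(\alpha)\|$ over a fixed ball around $\alpha_0$.

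**Proposition 1.** *Assume the hypotheses of Theorem 1 except (iii). Suppose also that $\sum_i(a_i+\|\mu_i\|^2)=O(N)$ and that $E(\|g_{ij}\|^2+m_{ij}^2)\le Ca_i^2$ for a constant $C$.*

*(a) If $N/n\to0$, then $\hat G/n\to_pD$ and $\hat\beta$ is consistent.*

*(b) If $N^2/n\to0$, then the conclusion of Theorem 1 holds.*

*(c) If $\sum_i1/n_i\to0$, then (iii) holds.*

## 3 An example

### 3.1 Data generation

Take $N$ hospitals with $N$ patients each, so that $n=N^2$ and the two weights coincide. Let $K=2$, $X_{ij1}=-1$, $X_{ij2}=1$, $\beta_0=0$ and $\theta_0=0$. Let $Y_{ij1}=Y_{ij2}=\xi_{ij}$, where the $\xi_{ij}$ are independent and uniform on $\{-1,1\}$. Dropout follows the logistic model

$$\lambda_{ij2}(\alpha)=\{1+\exp(-\alpha Y_{ij1})\}^{-1},\qquad\alpha_0=\log2.$$

### 3.2 Result assessment

**Proposition 2.** *In this example, all hypotheses of Theorem 1 other than (iii) hold, and $\max_i|\hat\theta_i-\theta_{0i}|\to_p0$. Nevertheless,*

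$$\sqrt n(\hat\beta-\beta_0)\to_d\mathcal N(3/16,\ 1/32).$$

Thus entrywise or uniform consistency cannot replace (iii), and $N^2=O(n)$ cannot replace $N^2=o(n)$ in Proposition 1(b). The shift is an incidental parameter bias of the kind studied in [6, 7]. Czarnowske and Stammann [9] describe a related bias from selection on past outcomes for unweighted estimators.

## 4 Discussion

The proof of Theorem 1 uses identity (5), one Cauchy–Schwarz bound, and a first-order expansion in the finite-dimensional parameter $\alpha$. The argument is the same for fixed and growing $N$ and for both weights.

Three limitations remain. First, as in [1], the dropout model must be correct. Second, we do not study the clustering-based standard errors of [1], which are not part of the theorem. Lastly, the cohort in [1] has 16,562 patients in 2,268 hospitals, so $N^2/n$ is not small there. Our example does not measure the bias in those data, but it suggests that a bias correction deserves study.

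## Supplementary Material

We use two classical facts about arrays of independent vectors $f_{ij}$.

- *Weak law.* If $\lim_{t\to\infty}\limsup_n\bar E\{\|f\|1(\|f\|>t)\}=0$, then $n^{-1}\sum_{ij} f_{ij}-\bar Ef\to_p0$. (Truncate at $t$ and apply the inequalities of Chebyshev and Markov.)
- *Lindeberg–Feller theorem* [13, Proposition 2.27]. If $Ef_{ij}=0$, $\bar Eff^T\to\Sigma$, and $\bar E\{\|f\|^21(\|f\|>\eta\sqrt n)\}\to0$ for all $\eta>0$, then $n^{-1/2}\sum_{ij} f_{ij}\to_d\mathcal N(0,\Sigma)$.

### S1 Proof of Theorem 1

**Step 1: moments.** Fix one patient's complete data. If the finite sum $\sum_rf(r,\alpha)L_{ij}(r;\alpha)$ is constant in $\alpha$, differentiating it gives

$$\sum_r(\partial f)L_{ij}=-\sum_rf\,s_{ij}^TL_{ij}.$$

The choice $f=1$ shows that $\sum_rs_{ij}L_{ij}=0$ for all $\alpha$ near $\alpha_0$, so we may take $f=s_{ij}$. Since $\sum_rr_kL_{ij}=\pi_{ijk}$, we have $\sum_rw_{ijk}L_{ij}=a_i$, so we may also take $f=u_{ij}$. Now set $\alpha=\alpha_0$ and average over the complete data. Using $E(\epsilon_{ijk}\mid X_{ij})=0$ and $\sum_{jk}Ex_{ijk}=0$, we get

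$$Es_{ij}=0,\quad Eu_{ij}=0,\quad Eb_{i+}=0,\qquad \bar E\,\partial s\to-J,\quad\bar E\,\partial u\to-\Lambda.\tag{6}$$

**Step 2: estimated weights.** Put $\delta=\hat\alpha-\alpha_0$ and choose $\rho_n\to0$ with $P(\|\delta\|\le\rho_n)\to1$. By (C2) and Markov's inequality,

$$\sum_{ij}\sup_{\|\alpha-\alpha_0\|\le\rho_n}\|\Gamma_{ij}(\alpha)-\Gamma_{ij}\|=o_p(n),\qquad\sum_{ij}\|\Gamma_{ij}\|=O_p(n).$$

Combine these bounds with the weak law for $\Gamma_{ij}$, with (6), and with $\hat\psi_{ij}-\psi_{ij}=\int_0^1\partial\psi_{ij}(\alpha_0+t\delta)\,\delta\,dt$. This yields

$$0=\sum_{ij}\hat s_{ij}=\sum_{ij}s_{ij}-n\{J+o_p(1)\}\delta,\qquad\sum_{ij}\hat u_{ij}=\sum_{ij}u_{ij}-n\{\Lambda+o_p(1)\}\delta,$$

$$\sum_{ij}\|\hat b_{ij}-b_{ij}\|=O_p(n)\|\delta\|,\qquad n^{-1}\sum_{ij}\hat d_{ij}=D+o_p(1).$$

By Chebyshev's inequality, $\sum_{ij}s_{ij}=O_p(\sqrt n)$. The first equation therefore gives $n\delta=V_2\sum_{ij}s_{ij}+o_p(\sqrt n)=O_p(\sqrt n)$. Substituting into the second,

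$$n^{-1/2}\sum_{ij}\hat u_{ij}=n^{-1/2}\sum_{ij}(u_{ij}-\Lambda V_2s_{ij})+o_p(1)\ \to_d\ \mathcal N(0,\ V_1-\Lambda V_2\Lambda^T).\tag{7}$$

For the last step, the summands are independent with mean zero, and their average covariance tends to

$$V_1-2\Lambda V_2\Lambda^T+\Lambda V_2JV_2\Lambda^T=V_1-\Lambda V_2\Lambda^T.$$

Their squared norms are at most a constant times $F_{ij}$, so (C2) gives the Lindeberg condition.

**Step 3: hospital effects.** Independence and $Eb_{i+}=0$ give $E\sum_i\|b_{i+}\|^2\le\sum_{ij}E\|b_{ij}\|^2=O(n)$. By the Cauchy–Schwarz inequality, Step 2 and (iii),

$$\Big\|\sum_i(\hat\theta_i-\theta_{0i})\hat b_{i+}\Big\|\le\|\hat\theta-\theta_0\|\Big\{\Big(\sum_i\|b_{i+}\|^2\Big)^{1/2}+\sum_{ij}\|\hat b_{ij}-b_{ij}\|\Big\}=o_p(1)\,O_p(\sqrt n).$$

Dividing (5) by $\sqrt n$ now gives

$$\{D+o_p(1)\}\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_{ij}\hat u_{ij}+o_p(1).$$

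The normal limit follows from (7) and Slutsky's lemma, and it implies consistency. ∎

### S2 Consistency of the logistic dropout estimator

For logistic $\lambda_{ijk}$, the log partial likelihood $\ell$ is concave. Step 1 does not involve $\hat\alpha$. By (6), (C2) and the weak law, uniformly over $\|h\|=n^{-1/4}$,

$$\ell(\alpha_0+h)-\ell(\alpha_0)=h^T\sum_{ij}s_{ij}-\tfrac n2h^T\{J+o_p(1)\}h.$$

The first term is $O_p(n^{1/4})$. With probability tending to one, the subtracted term exceeds a positive multiple of $n^{1/2}$, so the difference is negative on the whole sphere. By concavity, a maximizer then exists and every maximizer lies inside the sphere. ∎

### S3 Proof of Proposition 1

Steps 1 and 2 do not use (iii), so their conclusions still hold. The first month is always observed, and hence $\hat t_i:=\sum_{jk}\hat w_{ijk}\ge a_in_i$. The hospital equations in (3) give

$$\hat\theta_i-\theta_{0i}=\hat e_{i+}/\hat t_i-(\mu_i+\hat b_{i+}/\hat t_i)^T(\hat\beta-\beta_0).\tag{8}$$

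The rows of $(I-Z\hat S)X$ are $(x_{ijk}-\hat b_{i+}/\hat t_i)^T$. Expanding $\hat G$, and inserting (8) into (5), we obtain

$$\hat G=\sum_{ij}\hat d_{ij}-\sum_i\hat b_{i+}\mu_i^T-\sum_i\frac{\hat b_{i+}\hat b_{i+}^T}{\hat t_i},\qquad\hat G(\hat\beta-\beta_0)=\sum_{ij}\hat u_{ij}-\sum_i\frac{\hat b_{i+}\hat e_{i+}}{\hat t_i}.\tag{9}$$

Since $Eg_{i+}=0$, we have $E\|g_{i+}\|^2\le Ca_i^2n_i$. With probability tending to one, $\|\hat g_{i+}-g_{i+}\|^2\le n\|\delta\|^2\sum_jm_{ij}^2$ for all $i$. Also $n\|\delta\|^2=O_p(1)$. For any nonrandom $c_i>0$, Markov's inequality therefore gives

$$\sum_ic_i\|\hat g_{i+}\|^2=O_p\Big(\sum_ic_ia_i^2n_i\Big).\tag{10}$$

Taking $c_i=(a_in_i)^{-1}$ shows that both sums in (9) with denominator $\hat t_i$ are $O_p(N)$. The bound in Step 3, with $\mu_i$ in place of $\hat\theta_i-\theta_{0i}$, gives $\sum_i\hat b_{i+}\mu_i^T=O_p(\sqrt{Nn})$. If $N/n\to0$, it follows that $\hat G/n\to_pD$ and

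$$\{D+o_p(1)\}\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_{ij}\hat u_{ij}+O_p(N/\sqrt n).$$

Together with (7), this proves (a) and (b).

For (c), the inequality $N^2\le n\sum_i1/n_i$ shows that (b) applies, so $\hat\beta-\beta_0=O_p(n^{-1/2})$. Then (8), and (10) with $c_i=(a_in_i)^{-2}$, give

$$\|\hat\theta-\theta_0\|^2=O_p\Big(\sum_i1/n_i+N/n\Big)=o_p(1).\qquad∎$$

### S4 Proof of Proposition 2

Drop the patient indices and put $v=R_2/\lambda_2$. Then $\mu_i=0$ and

$$u=\xi(v-1),\quad b=v-1,\quad d=v+1,\quad e=\xi(v+1),\quad s=\xi(R_2-\lambda_2).$$

Here $\lambda_2$ equals $2/3$ or $1/3$ according as $\xi$ equals $1$ or $-1$. Thus $E(v\mid\xi)=1$ and $E(v^2\mid\xi)=1+2^{-\xi}$, and

$$D=2,\quad V_1=\tfrac54,\quad\Lambda=E(1-\lambda_2)=\tfrac12,\quad J=\tfrac29,\quad E(be)=E(\xi2^{-\xi})=-\tfrac34.$$

In particular, $V_1-\Lambda V_2\Lambda^T=1/8$.

Assumptions (i), (ii) and (iv) hold by construction. The five functions above and their first two derivatives are bounded near $\alpha_0$. With Section S2, this verifies (C1)–(C3) and the conditions of Proposition 1(a). Hence $\hat G/n\to_p2$ and $\hat\beta\to_p0$.

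Since $\delta=O_p(1/N)$, replacing $\alpha_0$ by $\hat\alpha$ changes each hospital total by $O_p(1)$, uniformly in $i$. A centered sum of $N$ independent, uniformly bounded terms has fourth moment $O(N^2)$. Markov's inequality and a union bound over hospitals therefore give

$$\max_i\big(|\hat b_{i+}|+|\hat e_{i+}|+|\hat t_i-2N|\big)=o_p(N).$$

By (8), $\max_i|\hat\theta_i-\theta_{0i}|\to_p0$.

The same moment bound gives $\sum_i|b_{i+}e_{i+}|=O_p(N^2)$ and $\sum_i|\hat b_{i+}\hat e_{i+}-b_{i+}e_{i+}|=O_p(N^{3/2})$. Consequently,

$$\frac1N\sum_i\frac{\hat b_{i+}\hat e_{i+}}{\hat t_i}=\frac1{2N}\sum_i\frac{b_{i+}e_{i+}}N+o_p(1)\ \to_p\ -\frac38,$$

because the variables $b_{i+}e_{i+}/N$ are independent with mean $-3/4$ and bounded variance. Divide the second equation in (9) by $\sqrt n=N$ and apply (7). This gives

$$\{2+o_p(1)\}\sqrt n(\hat\beta-\beta_0)\to_d\mathcal N(3/8,\ 1/8),$$

which proves the claim. ∎
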